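\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1.}\ }
\newcommand{\pf}{\smallskip\noindent{\em Proof.}\ }
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{Optical demodulation: On approaching the Helstrom limit of every finite alphabet with one lossless resonant amplifier and an ideal photon counter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guha, Habif and Takeoka conjectured that coherent feedback, a phase-sensitive amplifier and a photodetector suffice to reach the quantum-limited error rate of any coherent-state modulation. We show that the answer depends on whether the amplifier stores light. Suppose it is one lossless resonator with controllable pump and coupling, the photon counter is ideal, and gain, feedback power and speed are unrestricted. The receiver then approximates every finite-outcome measurement on any finite set of signals in one spatial mode, with no atoms or nonclassical auxiliary light. It therefore approaches the Helstrom bound and the Holevo capacity. For noiseless equiprobable $M$-ary pulse-position modulation (PPM) with $M\ge3$, neither the storage nor the gain can be dropped. We also find the limit of all receivers for this alphabet that carry only classical data between slots. With $N$ photons per pulse, as $M$ and $MN$ grow, their least error rate is asymptotically the Helstrom error rate of $2M$-ary PPM.
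\end{abstract}

\section{Photodetection with feedback and the quantum limit}

Laser light falling on an ideal photodetector produces a Poisson stream of clicks. A receiver can change the rate of that stream by adding a local field, and it can let the field depend on the clicks already seen. Helstrom's theory~\cite{Hel} gives the least error probability that any measurement can achieve, and Dolinar~\cite{Dol73} discovered that this simple feedback attains it for two coherent states. The same components realize any binary projective measurement~\cite{TSL}. They are less successful on larger alphabets. Dolinar's PPM receiver~\cite{Dol83} has twice the Helstrom error at high energy, and Nakahira, Kato and Usuda~\cite{NKU} showed numerically that all receivers of this kind fall short for ternary phase-shift keying.

Guha, Habif and Takeoka~\cite{GHT} placed a phase-sensitive amplifier (PSA) between the feedback beamsplitter and the detector. They called the result the general {\em conditional pulse nulling} (CPN) receiver, and conjectured that optimal control might take it to the quantum limit for every coherent-state format. Better PPM receivers have since been found by dynamic programming~\cite{DPL} and by greedy rules~\cite{Luk,BGG}. Their performance was evaluated numerically, and a gap to the Helstrom bound remained.

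The known general ways to close such a gap use more hardware. Da Silva, Guha and Dutton~\cite{DGD}, building on~\cite{BCZ}, transfer slices of the signal to qubits and compress them on a small quantum computer. Optical quantum computing provides another route, through auxiliary modes holding nonclassical states~\cite{KLM,GKP}.

In this paper we settle the conjecture for two models of the PSA, whose response time is left open in~\cite{GHT}. If the PSA is a lossless resonator with tunable pump and coupling, and the counter is ideal, the conjecture holds as a limit. In fact the receiver approximates {\em any} finite-outcome measurement, however many temporal modes the signals occupy (Theorem~1). The key step is to absorb a new signal mode into a resonator that is already occupied, without losing either state. If instead no light is kept from one slot to the next, the conjecture fails for noiseless PPM with $M\ge3$ (Theorem~3), and for large $M$ and $MN$ we determine the loss sharply (Theorem~2).

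Throughout, the field has one spatial mode and polarization, the optics are lossless, and counters have unit efficiency with no dark counts or dead time. Each receiver in Theorem~1 uses finitely many steps and finite settings, but we give no bound on these resources as the error tolerance shrinks.

\section{Pulse position modulation: The Helstrom bound and two receiver classes}

A PPM symbol has a coherent pulse of mean photon number $N>0$ in one of $M$ slots, and vacuum in the others. The symbols are equally likely. Write
\[
s=e^{-N},\qquad r=1-s .
\]
The overlap of a pulse with vacuum is $\sqrt s$, and that of two different symbols is $s$. For real $m>0$ define
\begin{equation}
F(m)=\frac{\left(\sqrt{r+ms}-\sqrt r\right)^2}{m}.
\end{equation}
Substitution shows that $F(m)$ is the unique $P\in(0,s)$ with
\begin{equation}
4rP=m(s-P)^2. \label{eq:F}
\end{equation}
In particular $F$ is increasing. Direct detection has error probability $(1-1/M)s$, while the Helstrom bound is~\cite{Hel}
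\begin{equation}
P_{e,\min}(M)=(1-1/M)\,F(M). \label{eq:hel}
\end{equation}

A {\em slot-by-slot} receiver measures the slots in order. It may make any quantum measurement on each slot, chosen according to the earlier outcomes. This allows squeezing, auxiliary states and feedback within a slot, and it includes the PPM receivers analyzed in~\cite{Dol83,GHT,DPL,Luk,BGG}. Let $P_{e,\rm slot}$ be the infimum of the error probability over this class. We write sums over outcomes, to be read as integrals for continuous outcomes.

A {\em passive} receiver performs a finite adaptive sequence of passive linear-optical transformations and photon counts, with coherent auxiliary fields. It may store slots and interfere them. Let $P_{e,\rm pass}$ be the corresponding infimum.

\section{The resonant CPN receiver}

\subsection{The receiver and its performance}

The PSA is a degenerate parametric resonator with one mode $\hat a=(\hat x+i\hat p)/\sqrt2$, initially in vacuum. The signal and the feedback field enter through a tunable coupler, and the light that leaves goes to the counter. The receiver runs finitely many {\em steps} on disjoint time intervals. Let $\hat b$ be the flat temporal mode of the incoming field on the interval of a step. The step consists of
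\begin{enumerate}
\item a Gaussian unitary on $\hat a$;
\item a displacement of $\hat b$;
\item the mixing $U_\theta=\exp[\theta(\hat a\hat b^\dagger-\hat a^\dagger\hat b)]$, $0\le\theta<\pi/2$;
\item a count of the outgoing photons.
\end{enumerate}
All settings may depend on earlier counts. Light arriving between steps is ignored.

These operations need no further components. Pumping with the coupler shut squeezes $\hat a$, and squeezers along different axes generate all linear canonical maps. A displacement of $\hat a$ can be kept as a classical record, because the feedback field cancels its effect on the counter when $\theta<\pi/2$. On an interval $0\le t\le\tau$, the coupling rate $1/(t+\tau\cot^2\theta)$ mixes $\hat a$ with exactly the flat mode, at angle $\theta$. This is standard temporal-mode matching (see~\cite{KM}). The other modes of the interval pass to the counter and contribute nothing when empty. Note that the action of a step on $(\hat a,\hat b)$ does not depend on its duration.

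\head{Theorem 1: Universality} {\em Let $\rho_1,\dots,\rho_M$ be any states of the field on $[0,T]$, let $\{\Pi_j\}_{j=0}^{J-1}$ be any measurement, and let $\epsilon>0$. There is a resonant CPN receiver, whose output is its last count modulo $J$, such that for every $k$,}
\begin{equation}
\sum_j\left|\Pr(j\,|\,k)-\tr\rho_k\Pi_j\right|\le\epsilon .
\end{equation}
{\em Hence, for every finite alphabet and all priors, the infimum of the error probability over resonant CPN receivers is the Helstrom bound.}
\smallskip

The states may be mixed, so the theorem covers signals in thermal background. We first show that counting can control the stored mode without measuring it. We then show how to load the signal.

Call a finite sequence of steps, followed by a count-dependent Gaussian unitary, a {\em routine}. With vacuum at the input and the counts forgotten, a routine is a channel on the stored mode. A unitary $U$ is {\em reachable} if some sequence of these channels converges to $\rho\mapsto U\rho U^\dagger$ in trace norm for every $\rho$. Channels are contractions and the trace class is separable, so products and strong limits of reachable unitaries are reachable. On a finite-dimensional input space, this convergence implies convergence in diamond norm.

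Let $S$ be the squeezer with $S^\dagger\hat xS=K\hat x$, and take $\theta=\sqrt2g/K$ with $g>0$ fixed. Then
\[
S^\dagger U_\theta S=\exp\left[g\hat x(\hat b^\dagger-\hat b)+igK^{-2}\hat p(\hat b^\dagger+\hat b)\right].
\]
Gaussian unitaries are strongly continuous in the coefficients of their generators. As $K\to\infty$ we therefore obtain
\begin{equation}
Q_g=\exp[g\hat x(\hat b^\dagger-\hat b)], \label{eq:Q}
\end{equation}
which displaces $\hat b$ by $g\hat x$. The final $S^\dagger$ commutes with the count. We may thus use $Q_g$ in place of $U_\theta$, at an arbitrarily small cost on any given finite-dimensional input space.

\subsection{A cubic phase from one photon count}

Gottesman, Kitaev and Preskill~\cite{GKP} used displaced photon counting to prepare a cubic phase state. We apply their mechanism directly to the stored mode. A related gate based on photon subtraction appears in~\cite{MPSW}.

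\head{Lemma 1} {\em The unitary $e^{i\lambda\hat x^3}$ is reachable for every real $\lambda$.}

\pf Conjugation by parity changes the sign of $\lambda$, so let $\lambda>0$. Displace the empty mode $\hat b$ to the coherent state $\ket{i\gamma}$, with $\gamma>0$. Apply $Q_g$ and count. The outcome $n$ multiplies the stored wavefunction by
\[
e^{-ig\gamma x}\langle n|gx+i\gamma\rangle .
\]
Now apply the displacement $\exp[i(g\gamma+ng/\gamma)\hat x]$. The multiplier becomes $i^n\langle n|\zeta_x\rangle$, where $\ket{\zeta_x}$ is the coherent state with
\[
\zeta_x=\gamma(1-iu)e^{iu},\qquad u=gx/\gamma .
\]
After summing over $n$, the density matrix $\rho(x,y)$ is multiplied by
\begin{equation}
\langle\zeta_y|\zeta_x\rangle=\exp\left[-\tfrac12|\zeta_x-\zeta_y|^2+i\,{\rm Im}(\bar\zeta_y\zeta_x)\right]. \label{eq:mult}
\end{equation}
Take $g=(3\lambda\gamma)^{1/3}$ and let $\gamma\to\infty$. For fixed $x$ we have $u=O(\gamma^{-2/3})$, $\gamma^2u^3/3=\lambda x^3$, and
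\[
{\rm Re}\,\zeta_x=\gamma+O(\gamma u^2),\qquad {\rm Im}\,\zeta_x=\gamma u^3/3+O(\gamma u^5).
\]
Thus \eqref{eq:mult} tends pointwise to $e^{i\lambda(x^3-y^3)}$, and its modulus is at most one. By dominated convergence, the output for a pure input $\psi$ has fidelity tending to one with $e^{i\lambda\hat x^3}\psi$. Mixed inputs follow by linearity. \done

The count has mean $\gamma^2+g^2x^2$ and fluctuations of order $\gamma\gg g^2$. In the limit it reveals nothing about the stored state.

\subsection{Arbitrary control of the stored mode}

The next lemma is a strong-topology form of the universality principle of Lloyd and Braunstein~\cite{LB}. We include a proof because the generators are unbounded. The conjugation in~\eqref{eq:sat} is borrowed from bilinear control~\cite{DN}.

\head{Lemma 2} {\em Every unitary on the stored mode is reachable.}

\pf Let $\mathcal P$ consist of the real polynomials $P$ for which $e^{itP(\hat x)}$ is reachable for all real $t$. This is a translation-invariant vector space containing $x^3$. For $P\in\mathcal P$ and $\sigma>0$, the unitary
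\begin{equation}
e^{-iP(\hat x)/\sigma}e^{it\sigma^2\hat p^2}e^{iP(\hat x)/\sigma}=e^{it(\sigma\hat p+P'(\hat x))^2} \label{eq:sat}
\end{equation}
is reachable. As $\sigma\to0$, the self-adjoint operators $\sigma\hat p+P'(\hat x)$ converge to $P'(\hat x)$ on their common core $C_c^\infty(\mathbb R)$. Bounded continuous functions of them therefore converge strongly~\cite[Thms.~VIII.25, VIII.20]{RS}. Hence $(P')^2\in\mathcal P$, and $\mathcal P$ contains polynomials of arbitrarily high degree. Taking finite differences shows that it contains all real polynomials.

Taylor approximation, dominated convergence and phase rotation now show that $\exp[it\cos(u\hat x+v\hat p+\phi)]$ is reachable for all real $t,u,v,\phi$. By the Trotter formula for bounded operators, so is $e^{iA}$ for each real linear combination $A$ of these cosines. Such combinations form the self-adjoint part of the $*$-algebra spanned by the displacement operators.

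This algebra is irreducible, hence weakly dense in the bounded operators. By Kaplansky's density theorem, every bounded self-adjoint operator is a strong limit of a bounded sequence of its self-adjoint elements. Exponentiation preserves such limits, and every unitary is $e^{iA}$ for some bounded self-adjoint $A$. \done

\subsection{Loading an occupied resonator}

Opening the coupler fully would capture a new mode but release the stored one. Instead, we arrange that the outgoing light is so uncertain that its count says almost nothing about either. Feedback can then undo the effect of the count, by the principle of Gregoratti and Werner~\cite{GW}.

\head{Lemma 3} {\em Let $\mathcal H$ and $\mathcal K$ be finite-dimensional subspaces for the stored mode and an incoming mode $\hat b$, respectively. Let $Z$ be any isometry from $\mathcal H\otimes\mathcal K$ into the space of the stored mode. The channel $\rho\mapsto Z\rho Z^\dagger$ is a diamond-norm limit of routines in which one step meets $\hat b$ and all other steps meet vacuum.}

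\pf Let $\{e_j\}$ be an orthonormal basis of $\mathcal H$. For $L>0$ and a positive integer $\Lambda$, apply a unitary taking the $e_j$ to the orthonormal wavefunctions
\[
L^{-1/2}e^{2\pi i\Lambda jx/L},\qquad L\le x\le2L,
\]
extended by zero. Apply $Q_1$ and count. Let $A_n$ be the Kraus operator of outcome $n$ on $\mathcal H\otimes\mathcal K$, and put $T_n=A_n^\dagger A_n$. For $\psi,\psi'\in\mathcal K$ and $X=\ket{\psi'}\bra\psi$,
\begin{multline}
\bra{e_j,\psi}T_n\ket{e_l,\psi'}\\
=\frac1L\int_L^{2L}e^{2\pi i\Lambda(l-j)x/L}\bra nD(x)XD(x)^\dagger\ket n\,dx, \label{eq:T}
\end{multline}
where $D$ is the displacement operator of $\hat b$. We claim that, for suitable $L$, $\Lambda$ and probabilities $\pi_n$,
\begin{equation}
\sum_n\|T_n-\pi_nI\|\le\epsilon . \label{eq:blind}
\end{equation}

First let $j=l$. Denote the right side of~\eqref{eq:T} by $p_n(X)$, now for any trace-class $X$, and set $\pi_n=p_n(\ket0\bra0)$. For a coherent state $X=\ket\alpha\bra\alpha$, $p_n(X)$ is a mixture of Poisson laws of mean $|x+\alpha|^2$, with $x$ uniform on $[L,2L]$. The map $x\mapsto|x+\alpha|$ moves the endpoints by at most $|\alpha|$ and has derivative $1+O(L^{-2})$. So the laws of $|x+\alpha|$ and $x$ approach each other in total variation, and
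\begin{equation}
\sum_n|p_n(X)-\pi_n\tr X|\to0\qquad(L\to\infty). \label{eq:wash}
\end{equation}
Coherent-state projectors span a dense subspace of the trace class, since a bounded operator with zero mean in every coherent state vanishes. The left side of~\eqref{eq:wash} is a seminorm bounded by $2\|X\|_1$, so \eqref{eq:wash} holds for every $X$. Fix $L$ large enough for all pairs $\psi,\psi'$ from a basis of $\mathcal K$.

For $j\ne l$, each integral~\eqref{eq:T} tends to zero as $\Lambda\to\infty$ by the Riemann--Lebesgue lemma. The sum of their moduli also tends to zero, by dominated convergence, because
\[
\sum_n\frac1L\int_L^{2L}|\bra nD(x)XD(x)^\dagger\ket n|\,dx\le\|X\|_1 .
\]
There are finitely many matrix elements, which proves~\eqref{eq:blind}.

Write $A_n=Z_nT_n^{1/2}$ with $Z_n$ an isometry. On outcome $n$, apply a unitary $C_n$ with $C_nZ_n=Z$. The Kraus operators become $ZT_n^{1/2}$. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, \eqref{eq:blind} gives
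\[
\Big\|\sum_n(T_n^{1/2}-\sqrt{\pi_n}I)\otimes\ket n\Big\|^2\le\epsilon .
\]
The resulting channel is thus within $2\sqrt\epsilon$ of the target in diamond norm.

Finally, replace $Q_1$ by its approximation, and replace the initial unitary and the $C_n$ by routines from Lemma~2. Only finitely many $C_n$ are needed, because a finite set of outcomes has probability at least $1-\epsilon$ for all inputs. Each of them acts on a finite-dimensional range. Padding with idle steps gives a routine of fixed finite length. \done

\subsection{Error analysis of the resonant receiver}

We now prove Theorem~1, loading the signal sequentially as in~\cite{DGD,BCZ}. Divide $[0,T]$ into $n\ge3$ equal intervals and trim $T/n^2$ from both ends of each. The projections onto the flat modes $\hat b_1,\dots,\hat b_n$ of the trimmed intervals converge strongly to the identity on $L^2[0,T]$. Their second quantizations converge strongly to the identity on Fock space.

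Hence, for large $n$ and then large $d$, each $\rho_k$ is within $\epsilon/4$ in trace norm of a state $\rho_k'$ with fewer than $d$ photons in each $\hat b_i$ and vacuum in all other modes. Replacing $\rho_k$ by $\rho_k'$ changes the output distribution of any measurement by at most $\epsilon/4$. It suffices to achieve accuracy $\epsilon/2$ on the $\rho_k'$.

Apply Lemma~3 to $\hat b_1,\dots,\hat b_n$ in turn. After the $i$th application, the joint state of the first $i$ modes is encoded in the lowest $d^i$ number states of the resonator. The steps that require vacuum are placed in the trimmed gaps, where any finite number of them will fit. Diamond-norm errors add, even if the modes are entangled, so their total can be made as small as we wish.

Let $\Pi_j'$ be the compression of $\Pi_j$ to the truncated signal space, expressed in this encoding. By Lemma~2, apply a unitary that extends the isometry
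\[
\psi\mapsto\sum_{j=0}^{J-1}\ \sum_{l=0}^{d^n-1}\bra l(\Pi_j')^{1/2}\ket\psi\,\ket{lJ+j}.
\]
Then empty the resonator into the counter with $\theta$ close to $\pi/2$. Up to an arbitrarily small error, the count is $j$ modulo $J$ with probability $\tr\rho_k'\Pi_j$. \done

\section{PPM receivers without storage or without gain}

\subsection{The slot-by-slot limit}

\head{Theorem 2: Doubling of the PPM order} {\em For noiseless equiprobable PPM with $M\ge2$ and $N>0$, put}
\[
\kappa=10\left(1+\sqrt{1+2M/(e^N-1)}\right).
\]
{\em Then}
\begin{equation}
F(2M-\kappa)\le P_{e,\rm slot}\le F(2M), \label{eq:main}
\end{equation}
{\em where the lower bound is asserted when $\kappa<2M$. A receiver using only coherent feedback and photon counting meets the upper bound.}
\smallskip

If $M\to\infty$ and $MN\to\infty$, then $\kappa=o(M)$. By~\eqref{eq:F}, \eqref{eq:hel} and~\eqref{eq:main},
\[
P_{e,\rm slot}\sim P_{e,\min}(2M),\qquad s-P_{e,\rm slot}\sim s-F(2M).
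\]
If also $Me^{-N}\to0$, then $P_{e,\rm slot}\sim2P_{e,\min}(M)$. Dolinar's PPM receiver is therefore asymptotically optimal in its class in that regime, and no squeezing within the slots can remove its factor of two. At fixed $N$ and large $M$, the best slot-by-slot receiver obtains a fraction $1/\sqrt2$ of the Helstrom improvement over direct detection.

For example, at $M=256$ and $N=5$ the theorem places $P_{e,\rm slot}$ between $2.34\times10^{-3}$ and $2.42\times10^{-3}$. Exact nulling~\cite{Dol83} gives $3.52\times10^{-3}$, and the Helstrom bound is $1.65\times10^{-3}$.

\subsection{A CPN receiver with scheduled priors}

Consider one slot, with weight $u\ge0$ on vacuum and weight $1$ on the pulse. The greatest weighted probability of success is the larger root $h(u)$ of
\begin{equation}
h^2-(1+u)h+us=0, \label{eq:h}
\end{equation}
and Dolinar's binary receiver attains it~\cite{Hel,Dol73}. Put $\delta(u)=h(u)-u-r$. Then $\delta(u)$ is the positive root of
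\begin{equation}
\delta(\delta+u+r-s)=rs, \label{eq:delta}
\end{equation}
so $0<\delta(u)\le\delta(0)=s$. Define
\[
u_0=0,\qquad u_n=u_{n-1}+\delta(u_{n-1}).
\]
When $n$ slots remain and none has been flagged, test the next slot with Dolinar's receiver for the weight $u_{n-1}$. If it reports a pulse, flag that slot and directly detect the rest. Declare a later slot if it clicks, and the flagged slot otherwise. Since $u_0=0$, the last slot is flagged if no earlier one was. The decision tree is that of~\cite{Dol83}, and the use of Dolinar receivers with artificial priors is from~\cite{DPL}. The new ingredient is the explicit schedule.

The sum of the $n$ success probabilities is $nr+u_n$. Indeed, let $a$ and $b$ be the probabilities of flagging an empty and a full first slot. By induction the sum is
\begin{multline*}
b+a(n-1)r+(1-a)\left[(n-1)r+u_{n-1}\right]\\
=(n-1)r+h(u_{n-1})=nr+u_n .
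\end{multline*}
With $\delta_n=u_n-u_{n-1}$, \eqref{eq:delta} reads $\delta_n(u_n+r-s)=rs$. Also
\[
2\sum_{n\le M}\delta_nu_n=u_M^2+\sum_{n\le M}\delta_n^2\le u_M^2+su_M .
\]
Summation gives $2Mrs\le u_M^2+2ru_M$, so
\begin{equation}
u_M\ge Y_0:=\sqrt{r^2+2Mrs}-r . \label{eq:Y0}
\end{equation}
The error probability is $s-u_M/M\le s-Y_0/M=F(2M)$.

\subsection{Error analysis of all slot-by-slot receivers}

For $n$ slots, add a hypothesis $0$ under which all slots are empty. Let $V_n(w)$ be the supremum of
\[
w\Pr(0\,|\,0)+\sum_{k=1}^n\Pr(k\,|\,k)
\]
over slot-by-slot receivers, and let $W_n(w)=V_n(w)-nr$. Then $W_0(w)=w$, $W_n$ is nondecreasing in $w$, and
\[
Y:=W_M(0)=M(s-P_{e,\rm slot})\ge Y_0 .
\]

Let outcome $y$ of the first slot have probability $a_y$ for vacuum and $b_y$ for a pulse. By Cauchy--Schwarz, $\sum_y\sqrt{a_yb_y}\ge\sqrt s$. Afterwards, hypotheses $0$ and $1$ predict the same light, so only the heavier is worth declaring. With $z_y=\sqrt{b_y/a_y}$ this gives
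\begin{equation}
W_n(w)+r\le\sup\sum_ya_yW_{n-1}\big(\max\{w,z_y^2\}\big), \label{eq:bell}
\end{equation}
where a term with $a_y=0$ is read as $b_y$. This reduction to one weight is the state reduction of~\cite{DPL}, here with arbitrary outcomes.

We have $\kappa=20Ms/Y_0$, so the assumption $\kappa<2M$ says $10s<Y_0$. Set
\begin{gather*}
c=r-2s,\qquad w_0=3s\min\{1,Y_0/r\},\\
\Phi_n(w)=\sqrt{(w+c)^2+2nrs}-c .
\end{gather*}
If $Y_0\ge r$ then $w_0+c=1$. Otherwise $s<r/10$ and $c>0$. In both cases $w_0+c>0$.

\head{Lemma 4} {\em If $10s<Y_0$, then $W_n(w)\le\Phi_n(w)$ for all $w\ge w_0$ and $0\le n\le M$.}

\pf Equality holds at $n=0$. For the inductive step, fix $w\ge w_0$ and put
\[
\Delta=\Phi_{n-1}(w),\qquad u=\max\{\Delta-s,\,w\}.
\]
Let $h>h_-$ be the roots of~\eqref{eq:h}. They satisfy
\begin{gather*}
h\ge\max\{1,u\},\qquad h_-=us/h\le s\min\{1,u\},\\
h-h_-=\sqrt{(u+r-s)^2+4rs}\ge u+c .
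\end{gather*}
Put $\mu=h/(h-h_-)$ and $\nu=\mu-1$. Since $h_-/h\le s$, we have $1<\mu\le1/r$. For $z\ge0$ define
\[
q=\sqrt\mu\,z-\sqrt{\nu u},\qquad f=\sqrt{\mu u}-\sqrt\nu\,z .
\]
Then $q^2-f^2=z^2-u$ and $\sqrt\mu f+\sqrt\nu q=\sqrt u$. Hence
\begin{equation}
d:=z^2-q^2=u-f^2=\nu(f^2+q^2)+2\sqrt{\mu\nu}\,fq . \label{eq:d}
\end{equation}
We claim the quadratic bound
\begin{equation}
\Phi_{n-1}\big(\max\{w,z^2\}\big)\le\Delta+q^2 . \label{eq:maj}
\end{equation}
It is clear if $z^2\le w$. If $z^2>w$ and $d\le w$, it follows because $\Phi_{n-1}$ is $1$-Lipschitz. So suppose $d>w$. Then $u\ge d>w$, which gives $u=\Delta-s$ and $f^2\le u$.

We first check that
\begin{equation}
2\mu h_-\le w . \label{eq:small}
\end{equation}
If $Y_0\ge r$, then $h\ge u>w\ge3s\ge3h_-$. So $\mu\le3/2$, and \eqref{eq:small} follows. If $Y_0<r$, then $0<c<r$, and
\[
u\le w+\sqrt{c^2+2Mrs}-c-s\le w+Y_0+s\le w+1.1Y_0 .
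\]
Using $s<r/10$ and $w\ge3sY_0/r$, we get
\[
2\mu h_-\le2su/r\le0.2w+2.2sY_0/r\le w .
\]

Now let $L=u+c$. Then $L>0$, $\nu L\le h_-\le s$, and $\nu u\le\nu h=\mu h_-$. Adding $c$ to both sides of~\eqref{eq:maj} and squaring turns it into
\[
(d-w)(d+w+2c)\le2q^2(f^2+s).
\]
The left side is at most $2L(d-w)$. By~\eqref{eq:d}, the inequality $2L\sqrt{\mu\nu}fq\le f^2q^2+\mu\nu L^2$, and~\eqref{eq:small},
\begin{align*}
L(d-w)&\le q^2(f^2+s)+L(\nu u+\mu\nu L-w)\\
&\le q^2(f^2+s)+L(2\mu h_--w)\le q^2(f^2+s).
\end{align*}
This proves~\eqref{eq:maj}.

Insert the inductive hypothesis and~\eqref{eq:maj} into~\eqref{eq:bell}. Terms with $a_y=0$ are covered because $\mu\ge1$. We obtain
\[
W_n(w)+r\le\Delta+\mu+\nu u-2\sqrt{\mu\nu us}=\Delta+h-u,
\]
where the equality uses $hh_-=us$ and $h+h_-=1+u$. Thus $W_n(w)\le\Delta+\delta(u)$. Since $\Delta+c\le u+r-s$, \eqref{eq:delta} gives
\[
(\Delta+c+\delta(u))^2\le(\Delta+c)^2+2rs=(\Phi_n(w)+c)^2 .
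\]
This completes the induction. \done

To finish Theorem~2, note that $0\le Y\le\Phi_M(w_0)$. The convex function $t(t+2c)$ vanishes at $0$. At $t=\Phi_M(w_0)$ it equals
\[
2Mrs+w_0(w_0+2c)\le2Mrs+2rw_0\le2Mrs+6sY .
\]
The same upper bound therefore holds at $t=Y$. Substituting $c=r-2s$ yields
\[
Y^2-10sY\le2r(Ms-Y)=2rMP_{e,\rm slot}.
\]
Since $Y\ge Y_0$, this gives $4rP_{e,\rm slot}\ge(2M-\kappa)(s-P_{e,\rm slot})^2$. The lower bound now follows from~\eqref{eq:F}. \done

\subsection{Both storage and gain are needed}

The lower bound of Theorem~2 is uninformative for small $M$, and it does not cover a resonator with its pump off. The next result treats both cases, without an explicit constant.

\head{Theorem 3: A strict gap} {\em For noiseless equiprobable PPM with $M\ge3$ and $N>0$, both $P_{e,\rm slot}$ and $P_{e,\rm pass}$ are strictly greater than $P_{e,\min}(M)$.}

\pf Let $\Gamma_0$ be the Gram matrix of the symbols, and let $R$ be $\Gamma_0^{1/2}$ scaled to have unit diagonal. Its off-diagonal entries equal some $t\in(0,1)$. With $A=1+(M-1)t^2$, we have $R^2=A\Gamma_0$ and $sA=2t+(M-2)t^2$. By~\eqref{eq:hel}, $\tr(R^{-1}\Gamma_0)=M(1-P_{e,\min})$.

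For unnormalized vectors with Gram matrix $\Gamma$, let $H(\Gamma)$ be the greatest sum of success weights. This function is continuous and homogeneous. Refining an optimal measurement to rank one gives a decomposition $\Gamma=\sum_lv_lv_l^\dagger$ with $H(\Gamma)=\sum_l\max_k|v_{lk}|^2$. By Cauchy--Schwarz, $|v_k|^2\le v^\dagger R^{-1}v$, with equality only if $v$ is a multiple of column $k$ of $R$. So
\[
\ell(\Gamma)=\tr(R^{-1}\Gamma)-H(\Gamma)
\]
is nonnegative, and vanishes only on the cone
\[
\mathcal C=\{RER:\ E\ge0\text{ diagonal}\}.
\]

Interrupt a receiver when its record $y$ leaves pure conditional vectors with Gram matrix $\Gamma_y$. Then $\sum_y\Gamma_y=\Gamma_0$, so its error $P_e$ satisfies
\[
M(P_e-P_{e,\min})\ge\sum_y\ell(\Gamma_y).
\]
It suffices to place every $\Gamma_y$ in a closed cone of positive semidefinite matrices that is independent of the receiver and meets $\mathcal C$ only at zero. Compactness then gives $\ell\ge\epsilon\tr$ on that cone, and hence a gap of at least $\epsilon>0$.

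\head{Slot-by-slot receivers} Refine the first measurement to rank one and stop after it. Each $\Gamma_y$ is invariant under permutations of $2,\dots,M$ and satisfies
\[
\Gamma_{23}=s\Gamma_{22},\qquad|\Gamma_{12}|^2=s\Gamma_{11}\Gamma_{22}.
\]
These conditions define the cone. If $RER$ lies in it, symmetry gives $E={\rm diag}(e+e',e,\dots,e)$. Then $\Gamma_{23}-s\Gamma_{22}=e't^2r$, so $e'=0$ and $\Gamma$ is a multiple of $\Gamma_0$. The second condition forces $\Gamma=0$, as $s^2\ne s$.

\head{Passive receivers} The conditional vectors are multiples of coherent states. The squared distances between their amplitudes start at $2N$ and never increase. We may assume that all light is eventually counted. Counting a mode is equivalent to counting a tapped fraction and then the rest. So, for $0<\tau<2N$, we can stop exactly when the least squared distance is $2N-\tau$. Then $\Gamma_y$ lies in the closed cone $\mathcal C_\tau$ defined by
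\begin{equation}
s^2\Gamma_{jj}\Gamma_{kk}\le|\Gamma_{jk}|^2\le e^\tau s^2\Gamma_{jj}\Gamma_{kk}\quad(j\ne k), \label{eq:cone}
\end{equation}
with equality on the right for some pair.

Suppose that $RE_\tau R\in\mathcal C_\tau$, with $\tr E_\tau=M$, along a sequence $\tau\to0$. All entries of these matrices are at least $Mt^2$. For any limit point $E={\rm diag}(e_i)$, scaling $RER$ to unit diagonal therefore gives $\Gamma_0$. Comparing determinants yields
\[
\prod_k\Big(\sum_iR_{ik}^2e_i/A\Big)=\prod_ie_i .
\]
The matrix $(R_{ik}^2/A)$ is doubly stochastic with positive entries. The equality case of the weighted arithmetic--geometric mean inequality forces $E=I$.

Thus $E_\tau=I+{\rm diag}(\xi)$ with $\sum_i\xi_i=0$ and $\xi\to0$. Also $\xi\ne0$, since $\Gamma_0\notin\mathcal C_\tau$. The entries of $RE_\tau R$ are
\[
\Gamma_{jj}=A+(1-t^2)\xi_j,\qquad\Gamma_{jk}=sA+t(1-t)(\xi_j+\xi_k).
\]
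It follows that
\begin{gather*}
\log\frac{\Gamma_{jk}^2}{s^2\Gamma_{jj}\Gamma_{kk}}=-\beta(\xi_j+\xi_k)+O(|\xi|^2),\\
\beta=\frac{Mt(1-t)^2}{A[2+(M-2)t]}>0 .
\end{gather*}
For $M\ge3$, the two largest entries of a nonzero vector with sum zero have a positive sum. By compactness that sum is at least a constant times $|\xi|$. For small $\tau$ this pair violates the left inequality in~\eqref{eq:cone}. Hence some $\mathcal C_\tau$ meets $\mathcal C$ only at zero. \done

\section{Channel capacity and the Holevo limit}

A codebook is a finite alphabet of long waveforms, so Theorem~1 also provides a joint-detection receiver. Consider the pure-loss channel with $\bar n$ received photons per mode on average. At every rate below its capacity
\[
C=(1+\bar n)\log(1+\bar n)-\bar n\log\bar n,
\]
there are coherent-state codes and measurements whose error probability tends to zero~\cite{Gio}. Approximating those measurements shows that resonant CPN receivers achieve every such rate. They use one resonator and one counter at every block length.

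This is an existence result for ideal components. The resonator holds the whole codeword in a large state space, and our proof gives no useful bound on gain, energy or number of steps. We have not shown that a finite receiver attains the Helstrom bound exactly. The main practical question left open is how much of the gap between $F(2M)$ and $F(M)$ can be recovered at moderate gain, with resonator loss and an inefficient detector.

\end{document}
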